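# SHARP POSTERIOR CONTRACTION FOR A SEMIPARAMETRIC ACCELERATED FAILURE TIME CURE RATE MODEL UNDER SHORT FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Clinical studies often end before the survival curve has levelled off, so that the cured fraction has to be extrapolated. We consider the accelerated failure time cure model with logistic incidence and normal location mixture errors, for which Ghosh and Krachey (2021) proved posterior consistency on a compact parameter space. Suppose that the model is correct and that the true mixing distribution has tails at most of order $\exp(-c|\mu|^r)$ with $r>2$, or compact support ($r=\infty$). We use a Dirichlet process prior whose base measure has doubly exponential tails. Under conditionally independent censoring with arbitrarily short follow-up, the posterior distribution of the incidence coefficients, the error variance and the whole survival function is shown to contract at the rate
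$$n^{-1/2+\{\kappa_r+o(1)\}/\log\log n},\qquad \kappa_r=\frac{r}{r-2}\log 3,\quad \kappa_\infty=\log 3 .$$
The prior need not have compact support and does not depend on $r$. If the covariates are bounded and the censoring time has lighter tails than every log-normal distribution, no estimator can lower the constant $\kappa_r$ uniformly over the class. For the latency coefficients the constant can be replaced by zero. The same is true of the incidence coefficients unless the true odds of susceptibility are an affine function of the covariates.

*Keywords and phrases:* Dirichlet process mixture; Insufficient follow-up; Minimax lower bound; Posterior contraction rate; Weighted polynomial inequality.

*AMS Classification:* 62G20; 62N02; 62C20

## 1 Introduction

A mixture cure model (Berkson and Gage, 1952) divides a population into subjects who will eventually fail and subjects who never will. In a study such as the breast cancer trial of Farewell (1986), the evidence for the second group is a plateau in the survival curve. A trial that closes earlier shows no plateau, and a cured subject then looks like one who is due to fail later. It is natural to ask how much a flexible model can still say about cure, and whether its posterior distribution extracts all of that information.

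Without restrictions on the latency, estimation of the cure rate rests on sufficient follow-up (Maller and Zhou, 1992). Escobar-Bach and Van Keilegom (2019) relax this requirement through extreme value theory. For the accelerated failure time (AFT) cure model, Lu (2010) and Van Keilegom and Parsa (2024) prove asymptotic normality of kernel-smoothed likelihood estimators, under conditions on the follow-up.

On the Bayesian side, Ghosh and Krachey (2021), building on Ghosh and Ghosal (2006), introduced the cure rate AFT (CRAFT) model, in which the error is a nonparametric mixture of normals. Their Theorem 1 gives posterior consistency when the covariates, the Euclidean parameters and the mixing distribution are confined to compact sets. It gives no rate. The censoring law does not enter its proof, which identifies the incidence by letting the observed time tend to infinity. Rates for normal mixtures are known for complete data, both for the density (Ghosal and van der Vaart, 2001) and for the mixing distribution with an unknown scale (Bariletto et al., 2026). These results do not control the part of a density that is never observed.

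In this paper we obtain the rate of contraction of the CRAFT posterior under arbitrarily short follow-up, and we remove the compactness restrictions on the prior. For true mixing distributions with tail exponent $r>2$, the rate is $n^{-1/2}$ times a factor $\exp\{(\kappa_r+o(1))\log n/\log\log n\}$. For bounded covariates and light-tailed censoring, including every study of bounded duration, a minimax lower bound holds with the same constant $\kappa_r$. We also determine which regression coefficients can escape this factor.

Several earlier ideas are used. Extrapolation from truncated or censored samples by polynomial approximation was studied by Daskalakis et al. (2021) for smooth log-densities and by Tai and Aragam (2023) for finite normal mixtures. Batenkov et al. (2019) apply weighted potential theory (Saff and Totik, 1997) to the extrapolation of entire functions. The closest work in technique is that of Jung and Gao (2026), who compare two distances between fully observed normal mixtures by truncating a Hermite expansion, and who obtain a lower bound by perturbing moments. They meet a loss of the same form as ours, with different constants in their upper and lower bounds. We follow that scheme. The matching constants here come from an explicit extremal function for the half-line, whose equilibrium measure is known from random matrix theory (Dean and Majumdar, 2006).

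Section 2 describes the model. Section 2.1 states the contraction theorem and Section 2.2 the lower bound. Section 3 applies them to some common designs, and Section 4 concludes. The proofs are in the Appendices.

## 2 The CRAFT Model with Arbitrary Follow-up

Let $T\in(0,\infty]$ be the event time, $C\in(0,\infty)$ the censoring time and $Z\in\mathbb R^d$ the covariate. We assume that $T$ and $C$ are independent given $Z$. The data $O$ consist of $n$ independent copies of $\{\min(T,C),I(T\le C),Z\}$. With $\tilde z=(1,z^\top)^\top$ and $\tilde\gamma=(\gamma_0,\gamma^\top)^\top$, the incidence is
$$P(T<\infty\mid Z=z)=p(\tilde\gamma,z)=\{1+\exp(-\tilde\gamma^\top\tilde z)\}^{-1}.$$
For a susceptible subject, $\log T=\beta^\top z+\epsilon$, where $\epsilon$ has density
$$g(y)=(\phi_\sigma*H)(y)=\int\phi_\sigma(y-\mu)\,dH(\mu)$$
and $\phi_\sigma$ is the $N(0,\sigma^2)$ density. The parameter is $\theta=(\beta,\tilde\gamma,\sigma,H)$, and the error variance is $\sigma_\epsilon^2=\sigma^2+\operatorname{var}(H)$. Ghosh and Krachey (2021) require the true ratio $\sigma_\epsilon^2/\sigma^2$ to equal a known constant $k_0+1$. We allow this restriction but do not need it.

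The subdensity of $\log T$ and the survival function are
$$f_\theta(y\mid z)=p(\tilde\gamma,z)\,g(y-\beta^\top z),\qquad S_\theta(t\mid z)=1-\int_{-\infty}^{\log t}f_\theta(y\mid z)\,dy .$$
The law of $(C,Z)$ does not depend on $\theta$ and cancels from the posterior $\Pi(\cdot\mid O)$. We write $\bar G(y\mid z)=P(\log C\ge y\mid Z=z)$, and $P_\theta$ for the law of one observation. A star marks true values. Survival functions are compared by
$$d_S(\theta,\theta_*)=\sup_{t>0,\ z\in\mathbb R^d}\frac{|S_\theta(t\mid z)-S_*(t\mid z)|}{1+|z|}.$$
Since $t$ is unrestricted, this distance also controls the cure probabilities.

For $r\in(2,\infty]$ and $K\ge2$, let $\Theta_r(K)$ be the set of $\theta$ with $|\beta|\le K$, $|\tilde\gamma|\le K$, $1/K\le\sigma\le K$ and
$$\int\exp(|\mu/K|^r)\,dH(\mu)\le K\quad(r<\infty),\qquad H([-K,K])=1\quad(r=\infty).$$
Finally, put $\rho_n(\kappa)=n^{-1/2+\kappa/\log\log n}$, and let $\kappa_r=(\log3)/(1-2/r)$, where $1/\infty=0$.

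### 2.1 Contraction of the Posterior Distribution

**Definition 2.1.** A statement about $\theta$, which may depend on $n$, *holds a posteriori* if the posterior probability that it fails has expectation $O(n^{-3})$ under $\theta_*$.

By the Borel–Cantelli lemma, the posterior probability of such a statement tends to one almost surely. We make three assumptions.

(A1) $E|Z|<\infty$, and $Z$ is not concentrated on an affine hyperplane.

(A2) $\theta_*\in\Theta_r(K)$ for some $r\in(2,\infty]$ and $K\ge2$.

(A3) Under the prior, $\beta,\tilde\gamma,\sigma$ and $H$ are independent. The first three have positive continuous densities on $\mathbb R^d$, $\mathbb R^{d+1}$ and $(0,\infty)$, and $H$ is a Dirichlet process whose finite base measure $\alpha$ has a density $\alpha'$. For some $c_0>0$, all large $t$ and all $\mu$,
$$\Pi(|\beta|+|\tilde\gamma|+\sigma>t)\le t^{-c_0},\qquad \Pi(\sigma<1/t)\le\exp(-t^{c_0}),$$
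$$c_0\exp(-e^{|\mu|/c_0})\le\alpha'(\mu)\le c_0^{-1}\exp(-e^{c_0|\mu|}).$$
If $r=\infty$, the lower bound on $\alpha'$ is required only on $[-K,K]$.

For example, normal priors on $\beta$ and $\tilde\gamma$, an inverse gamma prior on $\sigma^2$, and $\alpha'(\mu)\propto\exp(-\cosh\mu)$ satisfy (A3) for all $r$ and $K$ at once. Nothing is assumed about the length of follow-up.

**Theorem 1.** *Under (A1)–(A3), each of the following statements holds a posteriori.*

*(i) For any fixed $\kappa>\kappa_r$,*
$$|\tilde\gamma-\tilde\gamma_*|+|\sigma_\epsilon^2-\sigma_{\epsilon*}^2|+d_S(\theta,\theta_*)\le\rho_n(\kappa).$$

*(ii) For any fixed $\kappa>0$, $|\beta-\beta_*|\le\rho_n(\kappa)$.*

*(iii) For any fixed $\eta>0$, $|\sigma-\sigma_*|\le\eta$ and the Lévy distance between $H$ and $H_*$ is at most $\eta$.*

*(iv) If $\exp(\gamma_*^\top Z)$ is not almost surely equal to an affine function of $Z$, then $|\tilde\gamma-\tilde\gamma_*|\le\rho_n(\kappa)$ for any fixed $\kappa>0$.*

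*In (i)–(iii), the $O(n^{-3})$ bound is uniform over $\theta_*\in\Theta_r(K)$.*

The proof is in Appendix A. Assumption (A3) is quantitative because a rate is asserted. For the more general compactly supported priors of Ghosh and Krachey (2021), Remark A.1 shows that consistency also holds under arbitrarily short follow-up.

### 2.2 Sharpness of the Rate

The lower bound needs a condition saying that follow-up is not very long.

(A4) $Z$ is bounded, and for every $\Lambda>0$ we have $\sup_z\bar G(y\mid z)\le e^{-\Lambda y^2}$ for all large $y$.

Call $H_*$ *regular* if, for some $c>0$, it dominates the measure $c\exp(-|\mu|^r/c)\,d\mu$ when $r<\infty$, or the measure $c\,d\mu$ on some interval when $r=\infty$.

**Theorem 2.** *Assume (A1), (A2) and (A4), let $H_*$ be regular, and let $\kappa<\kappa_r$. In each of cases (i) and (ii) below there is a sequence $\theta_n$ with*
$$\beta_n=\beta_*,\quad \tilde\gamma_n\to\tilde\gamma_*,\quad\sigma_n\to\sigma_*,\quad \Big\|\frac{dH_n}{dH_*}-1\Big\|_\infty\to0,\quad\frac{\sigma_{\epsilon n}^2}{\sigma_n^2}=\frac{\sigma_{\epsilon*}^2}{\sigma_*^2},$$
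*such that $\|P_{\theta_n}^n-P_*^n\|_1\to0$ and the stated separation holds for all large $n$.*

*(i) With no further condition, $|\sigma_{\epsilon n}^2-\sigma_{\epsilon*}^2|>2\rho_n(\kappa)$ and $d_S(\theta_n,\theta_*)>2\rho_n(\kappa)$.*

*(ii) If $\exp(\gamma_*^\top Z)$ is almost surely equal to an affine function of $Z$, then $|\tilde\gamma_n-\tilde\gamma_*|>2\rho_n(\kappa)$.*

**Corollary 1.** *Assume (A1) and (A4), and let $r\in(2,\infty]$, $K\ge2$ and $\kappa<\kappa_r$. For any estimator of $\tilde\gamma$, of $\sigma_\epsilon^2$, or of the survival function in the distance $d_S$,*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_r(K)}P_\theta^n\{\text{error}>\rho_n(\kappa)\}\ge 1/2 .$$

Thus one prior attains the minimax constant $\kappa_r$ simultaneously for all $r>2$. The alternatives in Theorem 2 preserve the ratio $\sigma_\epsilon^2/\sigma^2$, so knowing $k_0$ does not remove the obstruction. Both results are proved in Appendix B.

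## 3 Illustrations for Some Common Designs

Consider first a three-arm trial of fixed duration whose only covariates are two treatment indicators. Every function of $Z$ is then affine. If $H_*$ is regular with compact support, the constant for the incidence coefficients is exactly $\log 3$, whatever the duration of the trial. The constant for the acceleration factors is zero.

Next, consider the design simulated by Ghosh and Krachey (2021), with one uniform covariate, one binary covariate, nonzero incidence slopes and censoring uniform on $(0,10)$. Here $\exp(\gamma_*^\top Z)$ is not affine. For errors satisfying (A2), all regression coefficients therefore contract with constant zero. The lower bound still applies to the error variance and the survival function.

Finally, (A4) holds for exponential, gamma and Weibull censoring independent of a bounded $Z$. These laws have unbounded support, so follow-up is sufficient in the sense of Maller and Zhou (1992). Nevertheless they give the same minimax constant as an arbitrarily short study.

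## 4 Conclusion

When the error is a normal mixture with mixing tail exponent $r>2$, the CRAFT posterior under (A3) recovers the cure probabilities and the survival curve at a nearly parametric rate from any positive amount of follow-up. Under (A4), the leading correction to $n^{-1/2}$ is determined exactly.

This conclusion depends on the model being correct, since it rests on the analyticity of normal mixtures. It is also asymptotic, and the $o(1)$ terms may decay slowly. We have not derived limit distributions, nor have we treated the fixed-knot prior that Ghosh and Krachey (2021) use for computation.

## A Proof of Theorem 1

Throughout, $M$ and $c$ are positive constants that may change from line to line. We write $\phi=\phi_1$ and $\|P\|^2=\int P^2\phi$, and $\xi$ is a standard normal variable. The Hermite polynomials $He_j$ are defined by $\sum_jHe_j(y)t^j/j!=e^{ty-t^2/2}$, so that $\|He_j\|^2=j!$.

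We begin with the extremal function. Let $b=4/\sqrt3$ and
$$x(w)=\frac{w+w^{-1}-2}{\sqrt3},\qquad q(w)=\frac{3-4w^{-1}+w^{-2}}6 .$$
The map $x(w)$ takes $\{|w|>1\}$ conformally onto $\mathbb C\setminus[-b,0]$, and $q(w)+q(1/w)=x(w)^2/2$. Define
$$V\{x(w)\}=\log|w|+\operatorname{Re}q(w),\qquad |w|\ge1.$$
Then $V$ is uniformly continuous on $\mathbb C$, it equals $\log|x|+O(1)$ at infinity, and $V(x)=x^2/4$ on $[-b,0]$.

For $w=-e^t$ with $t\ge0$, we have $V-x^2/4=t-(4\sinh t+\sinh2t)/6\le0$. For $w\ge1$, we have
$$V-x^2/2=\log w-(w-1)(w-3)/6,$$
whose derivative in $w$ is $(3-w)(1+w)/(3w)$. Hence
$$V(x)\le x^2/4\quad(x\le0),\qquad \max_{x\in\mathbb R}\{V(x)-x^2/2\}=\log3, \tag{A.1}$$
and the maximum is attained at $x_0=x(3)>0$.

**Lemma A.1.** *(a) For a real polynomial $P$ of degree at most $k$, let $N_k(P)^2=\int_{-b\sqrt k}^0P^2\phi$. There is an absolute constant $M_0>1$ such that, uniformly in $P$ as $k\to\infty$,*
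$$\int(1+y^2)|P|\phi\le3^ke^{o(k)}N_k(P),\qquad\|P\|\le M_0^kN_k(P).$$

*(b) There are real polynomials $P_k$ of degree $k$ such that $\psi_k=P_k\phi$ satisfies*
$$|\psi_k^{(j)}(y)|\le\phi(y)\exp\{kV(y/\sqrt k)+|y|+o(k)\},\qquad j=0,1,2, \tag{A.2}$$
*uniformly in $y\in\mathbb R$. Moreover, $\int\psi_k$ and $\sup|\psi_k'|$ are both at least $3^ke^{-o(k)}$.*

**Proof of Lemma A.1**

(a) Each point of $[-b\sqrt k,0]$ lies in a subinterval $I$ of length $k^{-1/2}$, on which $\phi$ varies by a bounded factor. Expansion in Legendre polynomials gives $\sup_IP^2\le(k+1)^2|I|^{-1}\int_IP^2$. Therefore
$$|P(\sqrt k\,x)|\le Mk^{5/4}N_k(P)e^{kV(x)} \tag{A.3}$$
for $x\in[-b,0]$. The function $P\{\sqrt k\,x(w)\}w^{-k}e^{-kq(w)}$ is analytic for $|w|>1$, including at infinity. By the maximum principle, (A.3) holds for every $x$. Both inequalities follow by integration, using (A.1) on a bounded range of $x$ and the logarithmic growth of $V$ outside it.

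(b) Let $\lambda$ be the image, under $t\mapsto x(e^{it})$, of the probability density
$$\frac1\pi\Big(1+\frac23\cos t-\frac13\cos2t\Big)=\frac2{3\pi}(1+\cos t)(2-\cos t),\qquad 0\le t\le\pi .$$
For $|w|\ge1$ we have, with convergence in $L^2(dt)$,
$$\log|x(w)-x(e^{it})|=\log\frac{|w|}{\sqrt3}-2\sum_{m\ge1}\operatorname{Re}(w^{-m})\frac{\cos mt}m .$$
Integrating gives $\int\log|x-u|\,d\lambda(u)=V(x)-\frac12\log(3e)$ on $\mathbb C$.

Let $u_{ik}$ be the $i/k$ quantile of $\lambda$, and define
$$P_k(\sqrt k\,x)=(3e)^{k/2}\prod_{i=1}^k(x-u_{ik}).$$
The empirical measures of the $u_{ik}$ converge weakly to $\lambda$. Hence $k^{-1}\log|P_k(\sqrt k\,x)|\to V(x)$ uniformly on closed sets disjoint from $[-b,0]$. On a compact neighborhood of $[-b,0]$, bound $\log|x-u|$ by the continuous function $\log\max(|x-u|,\eta)$. By Dini's theorem, the $\lambda$-integrals of these functions converge uniformly in $x$ as $\eta\downarrow0$. It follows that
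$$|P_k(\sqrt k\,x)|\le e^{kV(x)+o(k)}\quad\text{uniformly on }\mathbb C .$$
Since $|\phi(\zeta)|\le e^{|y|+1/2}\phi(y)$ when $|\zeta-y|=1$, Cauchy's estimate and the uniform continuity of $V$ give (A.2).

By (A.1), $|\psi_k(y)|\le e^{o(k)-y^2/4}$ for $y\le0$. For $y>0$, $\psi_k$ is positive, and $\psi_k(\sqrt k\,x)=\exp[k\{V(x)-x^2/2\}+o(k)]$ uniformly near $x_0$. This gives the lower bound on $\int\psi_k$. The mean value theorem on $[0,\sqrt k\,x_0]$ gives the one on $\sup|\psi_k'|$. ∎

**Lemma A.2.** *Let $f=\phi_\sigma*\nu$, where $\sigma^2=1+v$ with $|v|<1$, and $\nu$ is a subprobability measure that integrates $e^{t\mu^2}$ for every $t$. Then $f/\phi=\sum_jm_jHe_j/j!$ in $L^2(\phi)$, where*
$$\sum_jm_j\frac{t^j}{j!}=e^{vt^2/2}\int e^{t\mu}d\nu,\qquad m_j=\int E(\mu+\sqrt v\,\xi)^jd\nu ,$$
*with $\sqrt v$ imaginary if $v<0$. Suppose that*
$$\sqrt e\,\Big\{j^{-1/2}\Big(\int|\mu|^jd\nu\Big)^{1/j}+\sqrt{|v|}\Big\}\le\omega\le\tfrac12\qquad\text{for all }j>k.$$
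*Then the part of the expansion of degree greater than $k$ has norm at most $\omega^k$.*

**Proof of Lemma A.2**

We have $\|\phi_\sigma(\cdot-\mu)/\phi\|^2=(1-v^2)^{-1/2}e^{\mu^2/(1-v)}$, so $f/\phi\in L^2(\phi)$. The coefficients $m_j=\int He_jf$ are read off from the generating function. Minkowski's inequality, $E|\xi|^j\le j^{j/2}$ and $j!\ge(j/e)^j$ give $|m_j|/\sqrt{j!}\le\omega^j$ for $j>k$. Finally, $\sum_{j>k}\omega^{2j}\le\omega^{2k}$. ∎

The next lemma is the extrapolation inequality. One of the two scales in it is unrestricted.

**Lemma A.3.** *Fix $s\in[0,1/2)$, $c_1\in(0,1)$ and $\tau\in\mathbb R$. Let $L\to\infty$ and $1\le a=a(L)\le L^{s+o(1)}$. For $i=0,1$, let $f_i=\phi_{\sigma_i}*\nu_i$, where $\nu_i$ is a measure on $[-a,a]$ with mass in $[c_1,1]$. Suppose that $c_1\le\sigma_0\le1/c_1$ and*
$$\int_{-\infty}^\tau(\sqrt{f_1}-\sqrt{f_0})^2\le e^{-2L}.$$
*Then, uniformly over such pairs, $|\sigma_1^2-\sigma_0^2|\le L^{2s-1+o(1)}$ and*
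$$\int(1+y^2)|f_1-f_0|\,dy\le\exp\Big[-L+\Big\{\frac{2\log3}{1-2s}+o(1)\Big\}\frac L{\log L}\Big].$$

**Proof of Lemma A.3**

*Step 1: the scales are close.* Let $F_i(y)=\int_{-\infty}^yf_i$ and let $\Phi$ be the standard normal distribution function. Then
$$c_1\Phi\{(y-a)/\sigma_i\}\le F_i(y)\le\Phi\{(y+a)/\sigma_i\}.$$
Take $y=-\sigma_0\sqrt L$. Since $a=o(\sqrt L)$, we have $F_0(y)=e^{-L/2+o(L)}$. The triangle inequality in $L^2$ gives $|\sqrt{F_1(y)}-\sqrt{F_0(y)}|\le e^{-L}$, so also $F_1(y)=e^{-L/2+o(L)}$. The displayed bounds then force $\sigma_1/\sigma_0\to1$.

After interchanging the indices if necessary, translating and rescaling, we may assume that $\tau=0$, $\sigma_0=1$ and $\sigma_1^2=1+v$ with $0\le v=o(1)$. This changes $a$ and the weight $1+y^2$ by bounded factors only.

*Step 2: truncation.* Let $k\ge cL/\log L$. Write $(f_1-f_0)/\phi=Q_k+W_k$, where $Q_k$ is the part of degree at most $k$. By Lemma A.2,
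$$\|W_k\|\le2\omega_k^k,\qquad\omega_k=\sqrt e\,(a/\sqrt k+\sqrt v)=o(1).$$
On $[-b\sqrt k,0]$ we have
$$f_0+f_1\le2\phi(y)e^{a|y|+vy^2/2}\le e^{o(k)}\phi(y).$$
Combining this with $(f_1-f_0)^2\le2(f_0+f_1)(\sqrt{f_1}-\sqrt{f_0})^2$ gives
$$N_k(Q_k)\le e^{-L+o(k)}+2\omega_k^k. \tag{A.4}$$

*Step 3: a rate for $v$.* Take $k=\lfloor L/(2\log M_0)\rfloor$. Then $\omega_k^k\le e^{-L}$ eventually, and Lemma A.1(a) with (A.4) gives $\|(f_1-f_0)/\phi\|\le e^{-L/3}$.

We now compare even moments, in the spirit of Wu and Yang (2020). For $j=\lfloor L/(3\log L)\rfloor$,
$$c_1v^jj!-a^{2j}\le\int E(\mu+\sqrt v\,\xi)^{2j}d\nu_1-\int\mu^{2j}d\nu_0\le\sqrt{(2j)!}\,e^{-L/3}\le1 .$$
The first inequality holds because all terms in the binomial expansion of the expectation are nonnegative and $E\xi^{2j}\ge j!$. The second is the Cauchy–Schwarz inequality for $\int He_{2j}(f_1-f_0)$. Hence $v\le Ma^2/j\le L^{2s-1+o(1)}$.

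*Step 4: conclusion.* Fix $\eta>0$ and take
$$k=\Big\lceil\frac{2(1+\eta)L}{(1-2s)\log L}\Big\rceil .$$
By Step 3, $\omega_k\le L^{s-1/2+o(1)}$, so $\omega_k^k\le e^{-L}$ eventually. Lemma A.1(a) and (A.4) give
$$\int(1+y^2)|f_1-f_0|\le3^ke^{o(k)}N_k(Q_k)+M\|W_k\|\le3^ke^{-L+o(k)}.$$
Since $\eta$ is arbitrary, the lemma follows. ∎

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and put
$$A_n=(\log n)^{1/r}(\log\log n)^2,\qquad D_n=e^{A_n},\qquad a_n=2A_n/c_0 .$$
Note that $A_n=o(\log n/\log\log n)$, while $D_n$ exceeds every power of $\log n$.

**Lemma A.4.** *Under (A1)–(A3), there is a sequence $h_n=n^{-1/2}e^{MA_n}$ such that $\theta\in\mathcal G_n$ holds a posteriori, uniformly over $\theta_*\in\Theta_r(K)$, where*
$$\mathcal G_n=\Big\{\theta:\ h(P_\theta,P_*)\le h_n,\ \int_{|\mu|>a_n}(1+\mu^2)\,dH\le n^{-2}\Big\}.$$

**Proof of Lemma A.4**

We use the method of Ghosal et al. (2000), with the moment matching of Ghosal and van der Vaart (2001). An observation is a function of $(T,C,Z)$ and $E|Z|<\infty$, so
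$$\|P_\theta-P_{\theta'}\|_1\le M\Big\{|\tilde\gamma-\tilde\gamma'|+\frac{|\beta-\beta'|}\sigma+\Big|\log\frac{\sigma}{\sigma'}\Big|+\|\phi_\sigma*(H-H')\|_1\Big\}. \tag{A.5}$$
By Carathéodory's theorem, a probability measure $H$ on $[-a,a]$ shares its first $N$ moments with some $H'$ having at most $N+1$ atoms in $[-a,a]$. Lemma A.2, after rescaling, gives
$$\|\phi_\sigma*(H-H')\|_1\le2^{1-N}\qquad\text{if }N\ge4ea^2/\sigma^2. \tag{A.6}$$

*Prior mass.* Let $t_n=K(8\log n)^{1/r}$, so that $H_*(|\mu|>t_n)\le Kn^{-8}$ and $t_n^2=o(\log n)$. Apply (A.6), with $N=\lceil12\log n\rceil$, to $H_*$ conditioned on $[-t_n,t_n]$. Divide this interval into cells with lengths between $n^{-8}$ and $2n^{-8}$. Let $U_1,\dots,U_J$ be the cells charged by $H'$, let $w_1,\dots,w_J$ be their $H'$-masses, and let $U_0$ be the rest of the line, with $w_0=0$. Then $J\le N+1$, $\alpha(U_0)\le\alpha(\mathbb R)$, and
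$$cn^{-8}\exp(-e^{t_n/c_0})\le\alpha(U_i)\le1\qquad(i\ge1).$$

Write $H(U_i)=\Gamma_i/\sum_l\Gamma_l$ with independent $\Gamma_i\sim\text{Gamma}\{\alpha(U_i),1\}$. For $i\ge1$, the density of $\Gamma_i$ is at least $c\,\alpha(U_i)$ on $(0,2]$. Also $P(\Gamma_0\le n^{-8})\ge cn^{-8\alpha(\mathbb R)}$. The event that $\Gamma_i\in[w_i,w_i+n^{-8}]$ for all $i$ therefore has probability at least
$$\exp\{-M\log n\,(\log n+e^{t_n/c_0})\}=e^{-o(D_n)}.$$
On this event, $\|\phi_{\sigma_*}*(H-H_*)\|_1\le Mn^{-8}\log n$. Require in addition that $\beta,\tilde\gamma,\sigma$ lie within $n^{-8}$ of their true values. By (A.5) we obtain a set $B_n$ on which $\|P_\theta-P_*\|_1\le n^{-4}$, and $\Pi(B_n)\ge e^{-D_n}$.

The prior average of $P_\theta^n$ over $B_n$ is within $n^{-3}$ of $P_*^n$ in $L_1$. Its density ratio with respect to $P_*^n$ is thus at least $1/2$, except with probability $2n^{-3}$; this device is from Le Cam (1973). Outside that exceptional event,
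$$\int\frac{dP_\theta^n}{dP_*^n}\,d\Pi(\theta)\ge\tfrac12e^{-D_n}. \tag{A.7}$$

*Sieve.* Let $\mathcal F_n$ be defined by
$$|\beta|+|\tilde\gamma|+\sigma\le e^{D_n^2},\qquad\sigma\ge D_n^{-2/c_0},\qquad\int_{|\mu|>a_n}(1+\mu^2)\,dH\le n^{-2}.$$
The prior mean of $H$ is $\alpha/\alpha(\mathbb R)$, and $e^{c_0a_n}=D_n^2$. Hence (A3) and Markov's inequality give $\Pi(\mathcal F_n^c)\le e^{-3D_n}$ for large $n$.

For $\theta\in\mathcal F_n$, condition $H$ on $[-a_n,a_n]$ and use (A.6) with $N=\lceil4ea_n^2D_n^{4/c_0}+2\log n\rceil$. Round the atoms and $\beta$ to a grid of mesh $D_n^{-2/c_0}/n$, the weights to mesh $1/(nN)$, and $\tilde\gamma$ and $\log\sigma$ to mesh $1/n$. By (A.5), this yields an $L_1$-net of radius $M/n$ with at most $\exp(D_n^{M_1})$ elements, for some constant $M_1\ge1$. Its Hellinger radius is $O(n^{-1/2})$. Define $h_n$ by $nh_n^2=D_n^{M_1+1}$.

*Tests.* For any $P_1$ there is a test of $P_*$ against $\{P:h(P,P_1)<h(P_*,P_1)/2\}$ with both error probabilities at most $\exp\{-cnh^2(P_*,P_1)\}$, where $c$ is universal (Ghosal and van der Vaart, 2017, Appendix D). Take the maximum of these tests over the net points at distance at least $h_n/2$ from $P_*$. This gives a test of $P_*$ against $\mathcal F_n\setminus\mathcal G_n$ with both errors at most $e^{-3D_n}$. With (A.7) and Fubini's theorem,
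$$E_*\Pi(\mathcal G_n^c\mid O)\le2n^{-3}+e^{-3D_n}+4e^{-2D_n}=O(n^{-3}).\qquad∎$$

**Proof of Theorem 1**

By Lemma A.4, it suffices to show that every $\theta\in\mathcal G_n$ satisfies (i)–(iv) for large $n$.

*Choice of covariate values.* By (A1), there are $d+1$ points in the support of $Z$ at which the vectors $\tilde z$ form a basis. Under the hypothesis of (iv), add one more point so that the vectors $(\tilde z,e^{\gamma_*^\top z})$ form a basis of $\mathbb R^{d+2}$. Surround the points by balls $\mathcal B_j$ so small that the corresponding matrices have uniformly bounded inverses for all choices $z_j\in\mathcal B_j$.

Since $C>0$, there is a $\tau$ with $P\{Z\in\mathcal B_j,\ \bar G(\tau\mid Z)\ge1/2\}>0$ for every $j$. The uncensored observations alone give
$$h^2(P_\theta,P_*)\ge E\int\big\{\sqrt{f_\theta(y\mid Z)}-\sqrt{f_*(y\mid Z)}\big\}^2\bar G(y\mid Z)\,dy .$$
So for each $\theta\in\mathcal G_n$ there are points $z_j\in\mathcal B_j$ with
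$$\int_{-\infty}^\tau\big\{\sqrt{f_\theta(y\mid z_j)}-\sqrt{f_*(y\mid z_j)}\big\}^2dy\le Mh_n^2. \tag{A.8}$$

*Extrapolation.* Restrict both $H$ and $H_*$ to $[-a_n,a_n]$. Each subdensity changes by at most $n^{-2}$ in $L_1$, so (A.8) remains valid. The restricted true subdensity gives mass at least $c$ to $[\tau-1,\tau]$, uniformly over $\Theta_r(K)$. By (A.8), so does the restricted $f_\theta(\cdot\mid z_j)$. In particular,
$$\phi_\sigma(y-\beta^\top z_j-\mu)\ge c\quad\text{for some }y\in[\tau-1,\tau],\ |\mu|\le a_n .$$
As $\phi_\sigma(x)\le1/|x|$ for every $\sigma$, it follows that $|\beta^\top z_j|\le a_n+M$.

Lemma A.3 now applies with $s=1/r$, $a=2a_n+M$ and $L=\frac12\log n-O(A_n)$. It gives $\sigma-\sigma_*\to0$. Restoring the tails of $H$ and $H_*$ adds only $O(a_n^2n^{-2})$ to the weighted integral, so
$$\int(1+y^2)\,|f_\theta(y\mid z_j)-f_*(y\mid z_j)|\,dy\le\rho:=\rho_n\{\kappa_r+o(1)\}. \tag{A.9}$$

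*Parts (i) and (iii).* The subdensity $f_\theta(\cdot\mid z_j)$ has mass $p(\tilde\gamma,z_j)$. After normalization, it has mean $\beta^\top z_j+\int\mu\,dH$ and variance $\sigma_\epsilon^2$. By (A.9), each of these is within $M\rho$ of its true value. Inverting the logistic link and using the affine independence of $z_0,\dots,z_d$, we get
$$|\tilde\gamma-\tilde\gamma_*|+|\beta-\beta_*|+|\sigma_\epsilon^2-\sigma_{\epsilon*}^2|\le M\rho .$$
Since $\|g_*'\|_1\le K$, (A.9) then gives $\|g-g_*\|_1\le M\rho$. Hence $\|f_\theta(\cdot\mid z)-f_*(\cdot\mid z)\|_1\le M(1+|z|)\rho$ for all $z$, which proves (i).

The characteristic functions of the mixing distributions satisfy
$$|\hat H(t)-\hat H_*(t)|\le e^{\sigma_*^2t^2/2}\|g-g_*\|_1+\big|e^{(\sigma_*^2-\sigma^2)t^2/2}-1\big|\to0 .$$
The admissible $H_*$ form a weakly compact family, so Lévy's continuity theorem gives (iii), uniformly.

*Parts (ii) and (iv).* Put
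$$\ell_j=\frac{p(\tilde\gamma_*,z_j)}{p(\tilde\gamma,z_j)}-1,\qquad e_j=(\beta-\beta_*)^\top z_j .$$
Both are $O(\rho)$, and $\rho^2=o(h_n)$. Since $\beta$ is now bounded, there is a fixed unit interval $I$ with $I+\beta^\top z_j\subset(-\infty,\tau]$ for all $j$. By (A.8),
$$\int_I|g(x)-(1+\ell_j)g_*(x+e_j)|\,dx\le Mh_n .$$
Expand to first order in $(\ell_j,e_j)$ and eliminate $g$ using the case $j=0$. This gives
$$\int_I|(\ell_j-\ell_0)g_*+(e_j-e_0)g_*'|\le Mh_n .$$
The functions $g_*$ and $g_*'$ are linearly independent on $I$. Otherwise the analytic function $g_*$ would be an exponential on the whole line, and hence not a density. By compactness of $\Theta_r(K)$, this independence is uniform. Therefore
$$|\ell_j-\ell_0|+|e_j-e_0|\le Mh_n,$$
and so $|\beta-\beta_*|\le Mh_n$. Since $h_n=\rho_n\{o(1)\}$, this proves (ii).

Finally, $\ell_j=-\{1-p(\tilde\gamma_*,z_j)\}\,\tilde z_j^\top(\tilde\gamma-\tilde\gamma_*)+O(\rho^2)$. Thus
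$$\tilde z_j^\top(\tilde\gamma-\tilde\gamma_*)+\ell_0\big(1+e^{\tilde\gamma_*^\top\tilde z_j}\big)=O(h_n)\quad\text{for every }j.$$
Under the hypothesis of (iv), this system of $d+2$ equations in $(\tilde\gamma-\tilde\gamma_*,\ell_0)$ has a bounded inverse. Hence $|\tilde\gamma-\tilde\gamma_*|\le Mh_n$. ∎

**Remark A.1.** Assume (A1) with $Z$ bounded, and let $\Pi$ be any prior on $\Theta_\infty(K)$ whose support contains $\theta_*$. On this compact set $|\log g(y)|\le M(1+y^2)$. By dominated convergence, the Kullback–Leibler divergence for complete data tends to zero as $\theta\to\theta_*$, and censoring can only decrease it. The theorem of Schwartz (1965) then shows that the posterior of $P_\theta$ concentrates almost surely on weak neighborhoods of $P_*$.

The map $\theta\mapsto P_\theta$ is continuous. If $P_\theta=P_*$, then $\theta\in\mathcal G_n$ for all large $n$, and the preceding proof gives $\theta=\theta_*$. By compactness, the posterior of $\theta$ is almost surely consistent, whatever the follow-up.

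## B Proof of Theorem 2

Let $s=1/r$. After an affine change of the log-time scale, we may assume that $\sigma_*=1$ and, if $r=\infty$, that the interval in the definition of regularity is centered at zero. Fix a small $\eta\in(0,1/4)$ and set
$$k=\Big\lfloor\frac{(1-\eta)\log n}{(1-2s)\log\log n}\Big\rfloor,\qquad\delta=n^{-1/2}e^{-\eta k},\qquad J=4k,\qquad a=a_0k^s,$$
where $a_0\in(0,1]$ is a small constant. Then
$$M^k=n^{o(1)},\qquad k^{(1/2-s)k}=n^{(1-\eta)/2+o(1)}.$$
If $\eta$ is small enough, we also have
$$\delta\,3^ke^{-o(k)}/\rho_n(\kappa)\to\infty. \tag{B.1}$$
Regularity implies that $dH_*\ge M^{-k}d\mu$ on $[-a,a]$ and that $g_*\ge c\phi$. By (A2), $(\int|\mu|^jdH_*)^{1/j}\le Mj^s$.

*Step 1: a direction hidden by censoring.* Define a polynomial $R$, of degree at most $k+2$, by $R\phi=\psi_k''$ in case (i) and $R\phi=\psi_k$ in case (ii). By (A.2), $\|R\|\le M^k$. Thus $R_j=\int He_jR\phi$ satisfies $|R_j|\le M^k\sqrt{j!}$, and $R_j=0$ for $j>k+2$.

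Let $\bar G_0(y)=\sup_z\bar G(y+\beta_*^\top z\mid z)$, with the supremum over the support of $Z$. By (A4), $\bar G_0(y)\le M_\Lambda e^{-\Lambda y_+^2}$ for every $\Lambda$. By (A.1) and the continuity and growth of $V$,
$$\limsup_{\Lambda\to\infty}\ \sup_{x\in\mathbb R}\{2V(x)-x^2/2-\Lambda x_+^2\}\le0,$$
and the expression in braces is at most $-x^2/4$ for large $|x|$. Inserting (A.2) gives
$$\int R^2\phi\,\bar G_0\le e^{o(k)}. \tag{B.2}$$

*Step 2: realizing the direction by a mixture.* The function $g_*+\delta R\phi$ has integral $m=1+\delta R_0$. Let $\sigma_{\epsilon n}^2$ be its variance after division by $m$, and define $v$ by $1+v=\sigma_{\epsilon n}^2/\sigma_{\epsilon*}^2$. Both $|m-1|$ and $|v|$ are at most $\delta M^k$.

Define $u_0,\dots,u_J$ by the following identity, modulo $t^{J+1}$:
$$\sum_{j\le J}u_j\frac{t^j}{j!}=(e^{-vt^2/2}-1)\int e^{t\mu}dH_*+\delta e^{-vt^2/2}\sum_jR_j\frac{t^j}{j!}. \tag{B.3}$$
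For $1\le i\le J$, the $i$th derivative of $e^{-vt^2/2}$ at zero is at most $J|v|\le1$ in absolute value. Leibniz's rule, with the bounds on $R_j$ and on the moments of $H_*$, gives
$$\max_{j\le J}a^{-j}|u_j|\le M^k\big\{|v|+\delta k^{(1/2-s)k}\big\}\le n^{-\eta/2+o(1)}.$$

Let $u$ vanish outside $[-a,a]$ and be, on that interval, the polynomial of degree at most $J$ with $\int\mu^ju(\mu)\,d\mu=u_j$ for $j\le J$. The Legendre polynomial of degree $l$ is bounded by one on $[-1,1]$, and the absolute values of its coefficients sum to at most $4^l$. Expanding $u$ in these polynomials gives
$$\sup|u|\le M^k\max_{j\le J}a^{-j}|u_j|\le n^{-\eta/2+o(1)}.$$
Hence $|u|\,d\mu\le o(1)\,dH_*$. Since $u_0=m-1$, the measure
$$dH_n=(dH_*+u\,d\mu)/m$$
is a probability measure, and $\|dH_n/dH_*-1\|_\infty\to0$. Put $\sigma_n^2=1+v$ and $g_n=\phi_{\sigma_n}*H_n$.

By (B.3) and Lemma A.2,
$$mg_n=g_*+\delta R\phi+W\phi, \tag{B.4}$$
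where $W$ is orthogonal in $L^2(\phi)$ to all polynomials of degree at most $J$. The tail bound of that lemma, applied to $g_n$ and $g_*$, gives
$$\|W\|\le3(Mk^{s-1/2})^{4k}=n^{-2(1-\eta)+o(1)}\le n^{-1}.$$
Because $W$ is orthogonal to quadratics, the variance of $g_n$ is exactly $\sigma_{\epsilon n}^2$. The ratio $\sigma_\epsilon^2/\sigma^2$ is therefore preserved.

*Step 3: separation.* In case (i), take $\tilde\gamma_n=\tilde\gamma_*$. Integration by parts gives $m=1$, an unchanged mean, and
$$\sigma_{\epsilon n}^2-\sigma_{\epsilon*}^2=2\delta\int\psi_k,\qquad S_*(t\mid0)-S_{\theta_n}(t\mid0)=p(\tilde\gamma_*,0)\{\delta\psi_k'(\log t)+O(n^{-1})\}.$$
Both separations follow from Lemma A.1(b) and (B.1).

In case (ii), there is a vector $\zeta\ne0$ with $1/\{1-p(\tilde\gamma_*,Z)\}=\zeta^\top\tilde Z$ almost surely. Take $\tilde\gamma_n=\tilde\gamma_*+(m-1)\zeta$. Since $m-1=\delta\int\psi_k$, the separation follows in the same way. Taylor expansion gives, uniformly on the bounded support of $Z$,
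$$p(\tilde\gamma_n,z)=p(\tilde\gamma_*,z)\{m+O((m-1)^2)\}=m\,p(\tilde\gamma_*,z)\{1+O(n^{-1+o(1)})\}. \tag{B.5}$$
This relation holds trivially in case (i).

*Step 4: the two laws cannot be distinguished.* Given $Z=z$ and $C$, the $\chi^2$ divergence between the laws of the observation is
$$\int_{-\infty}^{\log C}\frac{(f_{\theta_n}-f_*)^2}{f_*}+\frac{\big\{\int_{-\infty}^{\log C}(f_{\theta_n}-f_*)\big\}^2}{S_*(C\mid z)} .$$
We have $S_*\ge1-p(\tilde\gamma_*,z)\ge c$. By the Cauchy–Schwarz inequality, the second term is at most a constant times the first.

Average over $(C,Z)$, noting that revealing $C$ can only increase the divergence. Using (B.4), (B.5) and $g_*\ge c\phi$, we obtain
$$\chi^2(P_{\theta_n},P_*)\le M\Big\{\delta^2\int R^2\phi\,\bar G_0+\|W\|^2+n^{-2+o(1)}\|g_n/\phi\|^2\Big\}.$$
By (B.4), $\|g_n/\phi\|$ is bounded. By (B.2), the first term in braces is at most $n^{-1}e^{-2\eta k+o(k)}$. Thus $\chi^2(P_{\theta_n},P_*)=o(1/n)$, and
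$$\|P_{\theta_n}^n-P_*^n\|_1^2\le\{1+\chi^2(P_{\theta_n},P_*)\}^n-1\to0.\qquad∎$$

**Proof of Corollary 1**

Take $\beta_*=0$, $\tilde\gamma_*=0$ and $\sigma_*=1$. Let $H_*$ have density proportional to $e^{-2|\mu|^r}$ if $r<\infty$, and be uniform on $[-1,1]$ if $r=\infty$. Then $H_*$ is regular and $\exp(\gamma_*^\top Z)$ is constant, so both cases of Theorem 2 apply. The inequalities defining $\Theta_r(K)$ hold strictly at $\theta_*$, and $\|dH_n/dH_*-1\|_\infty\to0$. Hence $\theta_n\in\Theta_r(K)$ for large $n$.

No estimate can be within $\rho_n(\kappa)$ of the target under both $\theta_*$ and $\theta_n$. The two probabilities of an error exceeding $\rho_n(\kappa)$ therefore sum to at least $1-\frac12\|P_{\theta_n}^n-P_*^n\|_1$, which tends to one. ∎
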